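\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\as}{\alpha^\star}
\newcommand{\ps}{p^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\yield}{\mathrm{yield}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Generating Clean Samples from Bad Training Data\\ via Iterative Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generation from a training set in which a fraction $\as$ of the samples comes from an unknown model in a known class, and the rest is inserted by an adversary. The clean model generally cannot be estimated consistently. We show that one can often still \emph{generate} from it cleanly: by abstaining with a fixed probability, a generator can make its output a subsample of the clean distribution, up to an error that vanishes with the sample size. For every class whose loss differences have finite pseudo-dimension, and all but countably many $\as$, we determine the optimal abstention rate and approach it by iterative trimming. For any such class of predictors observed through known symmetric unimodal noise, with a known input law and $\as>1/2$, the optimal rate is at most $(1-\as)/\as$. This holds in every dimension and is tight. The procedure is not computationally efficient in general. For $d$-dimensional Gaussians with identity covariance, we reach any fixed error $\delta$ in time polynomial in $d$, with exponent $O(\log(1/\delta))$, and give a statistical query lower bound with an exponent of the same order.
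\end{abstract}

\section{Introduction}

A model trained on tainted data can reproduce the taint. Shen and Sanghavi \cite{SS} proposed a generic remedy, Iterative Trimmed Loss Minimization (ITLM), which repeatedly retrains on the samples of lowest loss. Their paper contains two findings that point in different directions. For generalized linear models, their error bound does not vanish with the sample size, and their simulations show that ITLM is inconsistent. Yet when they train a GAN on digits mixed with images of clothing, and keep somewhat fewer samples than are clean, the clothing disappears from the output altogether.

The usual guarantees of robust statistics do not describe the second outcome. With a fraction $\epsilon=1-\as$ of bad samples, they give a model within total variation distance $O(\epsilon)$ of the truth, and this order cannot be improved in general \cite{CGR}. But the tainted distribution is itself within distance $\epsilon$ of the truth. Such a guarantee allows the generator to emit bad samples as often as the training set contains them. We ask when that frequency can be driven to zero, for every notion of ``bad'' at once and with no trusted samples, and how much must be trimmed to do so.

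Consider a clean law that is uniform on $[\mu,\mu+1]$, and data that are uniform on $[0,1+\tau]$ with $\tau=\epsilon/(1-\epsilon)$. Every $\mu\in[0,\tau]$ explains the data. Whichever single model we fit, for one of these $\mu$ it puts mass at least $\tau/2$ outside the true support. However, $[\tau,1]$ lies in all the candidate supports, so sampling only from it is safe. The general version of this idea is to sample from the pointwise minimum of all candidate densities. In high dimension this looks hopeless: the minimum of the densities $\cN(\mu,I_d)$ over a ball of radius $\epsilon$ has mass about $e^{-\epsilon\sqrt d}$.

Our \textbf{key observation} is that the candidates are far more constrained than such a ball. Each of them, scaled by $\as$, lies under the data distribution, so their pointwise \emph{maximum} has mass at most $1/\as$. We prove that shifts $p_1,\dots,p_m$ of a symmetric unimodal density always satisfy
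\begin{equation}\label{eq:key}
\int\max_j p_j+\int\min_j p_j\ \ge\ 2,
\end{equation}
whatever their number and dimension. For two densities this is an identity. So an adversary who creates many candidates forces no more trimming than one who creates two.

\textbf{Our contributions} are as follows.\\
\textbf{(a)} In \textbf{Sections \ref{sec:setup} and \ref{sec:alg}}, we define clean generation, prove a lower bound for every model class, and give an iterative trimming algorithm. Theorem \ref{thm:general} shows that the two match when the loss differences have finite pseudo-dimension $V$, for all but countably many $\as$. The error is $O(\sqrt{V\log n/n})$ for fixed $\as$ and a fixed slack in the abstention rate.\\
\textbf{(b)} In \textbf{Section \ref{sec:theory}}, we prove \eqref{eq:key}. It gives the tight abstention rate $\epsilon/(1-\epsilon)$, for $\epsilon<1/2$, for predictors with known symmetric unimodal noise and known input law. This includes deep ReLU networks with Gaussian noise. We also treat discrete outputs, unknown input laws when only outputs are corrupted, and the selection of actual training samples.\\
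\textbf{(c)} In \textbf{Section \ref{sec:limits}}, we show that the dimension-free result fails for unknown covariance, asymmetric or multimodal noise, and adversaries who can delete samples. We then bound the computational cost for Gaussian means from both sides.

\paragraph{Notations}
We write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$, and $g(A)=\int_A g$. The letter $C$ denotes a large absolute constant, and $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables. A density is \emph{symmetric unimodal} if it is even and its superlevel sets are convex, as in \cite{And}. Examples are Gaussian, Laplace and Student densities, and uniform densities on symmetric convex bodies. We make the usual measurability assumptions of VC theory.

\section{Related Work}

\paragraph{Trimming and robust estimation}
Trimmed losses go back to \cite{Rou}, and their iterative minimization is analyzed in \cite{BJK,SS,ADKS}. For Gaussian means and regression under Huber contamination, the optimal error $O(\epsilon)$ is attainable in almost linear time \cite{DKPP}. For noisy models with arbitrary contamination, these guarantees have an error floor that depends on $\epsilon$. With clean covariates, Diakonikolas et al.\ \cite{DGKPX} obtain better regression rates and show computational barriers to reaching them. Their minimax lower bound contaminates many models into one distribution, a device we also use in Lemma \ref{lem:lower}.

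\paragraph{Decontamination}
The clean law can be recovered under identifiability conditions on the contamination \cite{SBH}. Recent methods for generative models select samples by a Wasserstein criterion \cite{XCH} or use an audited subset \cite{GF}. We assume nothing about the bad samples and have no audit. We know of no earlier result that gives vanishing error at a dimension-free abstention rate for noisy models in this setting.

\paragraph{Acting only where candidates agree}
This principle underlies reliable classification \cite{RS}, also under poisoning \cite{BBHS}, and language generation in the limit \cite{KM,RR}. Hanneke et al.\ \cite{HKKT} avoid invalid outputs with the help of a validity oracle. The closest construction to ours is that of Vyas, Kakade and Barak \cite{VKB}, who sample from the minimum of two models trained on disjoint shards in order to limit the influence of one training example. Here a constant fraction of the data is bad and there are infinitely many candidates.

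\paragraph{Techniques}
Our test on comparison sets is a one-sided, many-model version of Yatracos' method \cite{Yat}. When the shifts form a convex set, \eqref{eq:key} follows from classical estimates for parallel bodies \cite{Sch}. We need it for arbitrary finite sets, and do not know an earlier statement of that case. Our Gaussian algorithm uses the spectral filter \cite{DKKLMS} and a reduction of dimension through Hermite moments, an idea used for high-accuracy list decoding in \cite{CCKL}. The statistical query bound follows the method of \cite{FGRVX,DKS}.

\section{Setup and the Overlap of a Model Class}\label{sec:setup}

Let $\cP$ be a known class of probability densities with respect to a common measure. The loss of $p\in\cP$ on a sample $s$ is $f_p(s)=-\log p(s)$. We let $V\ge1$ bound the VC dimension of the sets
\[
\{(s,u):u>0,\ p(s)>u\,p'(s)\},\qquad p,p'\in\cP,
\]
that is, the pseudo-dimension of the loss differences.

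Fix a known $\as\in(0,1)$ and put $N=\lceil\as n\rceil$. First, $N$ \emph{clean} samples are drawn independently from an unknown $\ps\in\cP$. An adversary inspects them and inserts $n-N$ arbitrary samples. The learner sees all $n$ samples in random order. Surplus clean samples may be counted as inserted, so $\as$ need only be a lower bound on the clean fraction.

\begin{definition}
A \emph{generator} is a function $g\ge0$ with $\int g\le1$. It outputs a point of a set $A$ with probability $g(A)$, and abstains with probability $1-\int g$. Its yield and leak are
\[
\yield(g)=\int g,\qquad \leak(g)=\int(g-\ps)_+=\sup_A\,\big(g(A)-\ps(A)\big).
\]
A value $\lambda$ is \emph{achievable} if some learner has $\E\,\leak\to0$ and $\liminf\E\,\yield\ge\lambda$ as $n\to\infty$, uniformly over $\ps$ and the adversary. The supremum of the achievable values is $\lambda^\star$.
\end{definition}

A run of $g$ can be coupled with a fresh clean sample so that, except with probability $\leak(g)$, it returns that sample or abstains. If we rerun $g$ until it answers, the resulting law $\hat p$ satisfies
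\[
\hat p(A)\le\frac{\ps(A)+\leak(g)}{\yield(g)}\qquad\text{for every event }A .
\]
Thus a pattern that clean data never show, such as a watermark, appears with vanishing probability. The learner need not know which pattern to look for.

\begin{definition}
The \emph{overlap} of $\cP$ is the nonincreasing function
\[
\Lambda(t)=\inf\Big\{\int\min_{j\le m}p_j\ :\ m\ge1,\ p_1,\dots,p_m\in\cP,\ \int\max_{j\le m}p_j\le t\Big\},\qquad t\ge1 .
\]
\end{definition}

The overlap limits every learner.

\begin{lemma}[\textbf{lower bound}]\label{lem:lower}
Let $p_1,\dots,p_m\in\cP$ satisfy $\int\max_jp_j<1/\as$. There are adversaries such that, writing $\E_j$ for expectation when $\ps=p_j$, every learner satisfies
\[
\E_1\,\yield\le\int\min_jp_j+\sum_{j=1}^m\E_j\,\leak+o(1).
\]
In particular, $\lambda^\star\le\Lambda(t)$ for all $1\le t<1/\as$.
\end{lemma}

All proofs are in the Appendix.

\section{Iterative Generator Trimming}\label{sec:alg}

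Fix a target leak $\delta\in(0,1/4]$ and a slack $\gamma\in(0,1/4]$, and let $k=\lceil1/\delta\rceil$. A \emph{comparison set} is a set $\{p>p'\}$ with $p,p'\in\cP$, or its complement. Let $\cA_k$ consist of the intersections of at most $k$ comparison sets, and let $n(A)$ be the number of training samples in $A$. Call $p\in\cP$ \emph{plausible} if
\begin{equation}\label{eq:test}
\frac{n(A)}{N}\ \ge\ (1-\gamma)\,p(A)-\frac{\gamma}{k}\qquad\text{for all }A\in\cA_k .
\end{equation}
Inserted samples only increase the left side, so they cannot make the truth implausible.

\begin{algorithm}[ht]
\caption{Iterative Generator Trimming}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $s_1,\dots,s_n$, class $\cP$, parameters $\as,\gamma,\delta$
\STATE Choose a plausible $p_1$ and set $g\leftarrow p_1$, $T\leftarrow1$ (if there is none, return $g=0$)
\WHILE{some plausible $p$ has $\int(g-p)_+>\delta$}
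\STATE $T\leftarrow T+1$, \quad $p_T\leftarrow p$, \quad $g\leftarrow g\wedge p$
\ENDWHILE
\STATE \textbf{Return:} $g=\min_{j\le T}p_j$
\end{algorithmic}
\end{algorithm}

To sample from the result, we draw from the first model and trim according to the excess loss under its rivals.

\begin{algorithm}[ht]
\caption{$\mathtt{Sample}(p_1,\dots,p_T)$}\label{alg:sample}
\begin{algorithmic}[1]
\STATE Draw $s\sim p_1$
\STATE \textbf{Return} $s$ with probability $\exp\big(f_{p_1}(s)-\max_{j\le T}f_{p_j}(s)\big)$, and abstain otherwise
\end{algorithmic}
\end{algorithm}

Like ITLM, Algorithm \ref{alg:main} alternates between fitting and trimming. Unlike ITLM, it keeps all its earlier models and trims by differences of losses. The example in the introduction shows that returning a single model cannot work. The search for plausible models is exhaustive in general, and we return to its cost in Section \ref{sec:limits}.

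\section{Theoretical Guarantees}\label{sec:theory}

We first show that the overlap is the only obstruction.

\begin{theorem}[\textbf{general classes}]\label{thm:general}
Suppose $V<\infty$ and $\as n\ge CV\log n/(\gamma\delta)^2$, with $n\ge2$. Algorithm \ref{alg:main} stops with $T\le k$, and with probability at least $1-1/n$,
\[
\leak(g)\le\delta,\qquad \yield(g)\ge\Lambda\Big(\frac{1/\as+\gamma}{1-\gamma}\Big).
\]
Consequently $\lambda^\star=\Lambda(1/\as)$ whenever $\Lambda$ is continuous at $1/\as$, and hence for all but countably many $\as$.
\end{theorem}

It remains to bound the overlap. We do so for conditional models. A sample is a pair $s=(x,y)$, the input $x$ has a known law $\mathcal D$, and each $p\in\cP$ is a conditional density of $y$ given $x$. Integrals are over both $x\sim\mathcal D$ and $y$. The adversary chooses both coordinates of the bad samples. A constant $x$ gives unconditional generation.

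\begin{lemma}[\textbf{dimension-free overlap}]\label{lem:overlap}
Let the models depend on $x$ in an arbitrary way, and let $t\ge1$.
\begin{enumerate}
\item[(a)] If every model has the form $y=F(x)+e$ in $\R^d$, where $e$ is independent of $x$ and has a fixed symmetric unimodal density $\nu$, then $\Lambda(t)\ge2-t$.
\item[(b)] If $y$ takes one of $K$ values, then $\Lambda(t)\ge1-(K-1)(t-1)$.
\item[(c)] If $y\in\{0,1\}^d$ has conditionally independent bits with means in $[c,1-c]$, where $0<c\le1/2$, then $\Lambda(t)\ge(2-t)_+^{7/c^2}$.
\end{enumerate}
\end{lemma}

To prove (a), we map the points that a level set of $\nu$ loses in the intersection of its shifts, injectively and preserving volume, to points that it gains in the union of the opposite shifts. Our main result follows.

\begin{theorem}[\textbf{signal plus noise}]\label{thm:main}
In the setting of Lemma \ref{lem:overlap}(a), let $\as>1/2$ and let $V,n$ be as in Theorem \ref{thm:general}. With probability at least $1-1/n$,
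\[
\leak(g)\le\delta,\qquad \yield(g)\ge1-\frac{1-\as}{\as}-4\gamma .
\]
If $\cP$ contains pairs of models at every total variation distance in $(0,1)$, as a full location family does, then $\lambda^\star=1-(1-\as)/\as$.
\end{theorem}

\paragraph{Remarks}
\textbf{(1)} The optimal yield does not depend on the dimension, the noise density or the complexity of the predictors. These enter only through $V$. For $\cN(\mu,I_d)$ we have $V\le d+2$. For ReLU networks with $M$ weights and Gaussian noise, $V=O(M^2)$. This follows from \cite{GJ}: sets with $a$ real parameters whose membership test takes $b$ arithmetic operations and comparisons have VC dimension $O(ab)$.\\
\textbf{(2)} Under the same condition on $\cP$, the optimal yield is positive exactly when the clean samples are a majority. With $30\%$ bad data, for example, it is $4/7$.

\medskip
ITLM selects actual training samples, and needs to be told what fraction to keep. Our generator also gives a selection rule, which keeps about $2\as-1$ of the data.

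\begin{corollary}[\textbf{selecting training samples}]\label{cor:select}
In Theorem \ref{thm:main}, suppose $\as n\ge CV\log n/(\gamma^2\delta^3)$, and let $\mathcal B$ be a family of events of VC dimension at most $V$. Let $S$ be a largest set of training samples with $|S\cap B|\le N(g(B)+\delta)$ for all $B\in\mathcal B$. With probability at least $1-2/n$,
\[
|S|\ge(2\as-1-4\gamma-2\delta)\,n,\qquad |S\cap B|\le N\big(\ps(B)+2\delta\big)\quad\text{for all }B\in\mathcal B .
\]
\end{corollary}

For instance, $\mathcal B$ may be a family of possible backdoor triggers that clean data do not contain. Next, when only outputs are corrupted, at random positions, the input law need not be known.

\begin{corollary}[\textbf{unknown input law}]\label{cor:unknown}
In the setting of Lemma \ref{lem:overlap}(a) with $\as>1/2$, let all $n$ inputs be independent draws from an unknown $\mathcal D$. Let $N$ indices, chosen independently of the inputs and the noise, have clean outputs, and let the other outputs be arbitrary. Suppose $V$ bounds the VC dimension of the sets
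\[
\big\{(x,e):\nu(e+F(x)-F'(x))>\nu(e+F(x)-F''(x))\big\}
\]
over triples of predictors, and $n\ge CV\log n/(\gamma^2\delta^5)$. Run Algorithm \ref{alg:main} with the empirical law of the inputs. With probability at least $1-2/n$, the result has leak at most $2\delta$ and yield at least $2-1/\as-5\gamma$ under $\mathcal D$.
\end{corollary}

\section{Limits and Running Time}\label{sec:limits}

\subsection{The role of the assumptions}

Theorem \ref{thm:main} assumes that the noise is known, symmetric and unimodal, and that the adversary only inserts. None of these four assumptions can simply be dropped.

\begin{proposition}\label{prop:limits}
Fix $t>1$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For centered Gaussians on $\R^d$ with unknown covariance, $\Lambda(t)\to0$ as $d\to\infty$.
\item[(b)] For shifts of a product of $d$ standard exponential densities, $\Lambda(t)\le t^{1-d}$.
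\item[(c)] There is an even density on $\R$ whose shifts have $\Lambda(t)=0$.
\item[(d)] If the adversary may instead replace $\epsilon n$ of $n$ clean samples, the best achievable yield for the class $\cN(\mu,I_d)$ tends to $0$ as $d\to\infty$.
\end{enumerate}
\end{proposition}

\subsection{Gaussian means}

For Gaussian means, exhaustive search can be confined to a subspace whose dimension does not depend on $d$. We count real arithmetic operations. A \emph{statistical query} of tolerance $\tau$ returns the mean of a chosen function $\R^d\to[0,1]$ under the data law, with an adversarial error of at most $\tau$.

\begin{theorem}[\textbf{running time}]\label{thm:comp}
Let $\cP=\{\cN(\mu,I_d):\mu\in\R^d\}$.
\begin{enumerate}
\item[(a)] Fix $\as>1/2$ and $\gamma,\delta\in(0,1/4]$. There is an algorithm that, with probability at least $0.9$, returns a generator with leak at most $2\delta$ and yield at least $2-1/\as-5\gamma$. It uses $C_{\as,\gamma,\delta}\,d^{O(\gamma^{-2}\log(1/(\gamma\delta)))}$ samples and operations.
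\item[(b)] Fix $\as,\lambda\in(0,1)$. There is $c>0$ such that the following holds for every small enough $\delta$ and all $d$ large enough in terms of $\delta$. No algorithm making at most $e^{c\sqrt d}$ statistical queries of tolerance $d^{-c\log(1/\delta)}$ to $\as\ps+(1-\as)b$ attains yield at least $\lambda$ and leak at most $\delta$, with probability $2/3$, for all $\ps\in\cP$ and all distributions $b$.
\end{enumerate}
\end{theorem}

\paragraph{Remark}
For fixed $\as$ and $\gamma$, both exponents have order $\log(1/\delta)$. By contrast, Theorem \ref{thm:main} needs only about $d/\delta^2$ samples when time is unlimited. The factor $C_{\as,\gamma,\delta}$ in (a) is very large, so this is not a practical algorithm.

\section{Discussion}

Contamination puts a floor on the error of estimation, but it need not put a floor on the frequency of bad outputs. For classes of finite pseudo-dimension, the price of removing that floor is the overlap. For signal plus known symmetric unimodal noise, the price is the same in every dimension, and corresponds to trimming twice the contaminated fraction.

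Several questions remain. We have not shown that the dependence of the sample size on $\delta$ is optimal, nor that ITLM with a GAN discriminator attains our guarantee. We also do not know the overlap of latent variable models such as Gaussian mixtures. Theorem \ref{thm:general} reduces that question to an inequality between integrals.

\appendix

\section{Properties of the Overlap}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Every generator satisfies $g\le\min_jp_j+\sum_j(g-p_j)_+$ pointwise. Hence
\begin{equation}\label{eq:split}
\int g\le\int\min_jp_j+\sum_j\int(g-p_j)_+ .
\end{equation}
Let $Z=\int\max_jp_j$ and $q=Z^{-1}\max_jp_j$. For each $j$ we can write $q=Z^{-1}p_j+(1-Z^{-1})b_j$ with $b_j$ a density.

When $\ps=p_j$, the adversary draws $J\sim\mathrm{Bin}(n,1/Z)$. If $J\ge N$, it inserts $J-N$ draws from $p_j$ and $n-J$ draws from $b_j$. Otherwise it acts arbitrarily. Since $1/Z>\as$, we have $\Pr[J<N]\to0$. So for every $j$, the law of the shuffled data is within $o(1)$ of $q^{\otimes n}$ in total variation. Take expectations of \eqref{eq:split} under $q^{\otimes n}$. Each integral lies in $[0,1]$, so passing to the corresponding $\E_j$ changes it by $o(1)$.
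\end{proof}

\begin{lemma}\label{lem:convex}
Let $Q\subset\R^d$ be convex with finite volume, and let $\mu_1,\dots,\mu_m\in\R^d$. Then
\[
\vol\Big(\bigcap_j(Q+\mu_j)\Big)+\vol\Big(\bigcup_j(Q-\mu_j)\Big)\ge2\,\vol(Q).
\]
\end{lemma}

\begin{proof}
The boundary of a convex set is null, so we may take $Q$ closed and nonempty. We may also take the $\mu_j$ distinct, with $\mu_1=0$.

Order the points of $\R^d$ by their distance to $Q$, breaking ties lexicographically. This total order has the following property:
\begin{equation}\label{eq:order}
\text{if }h\ne0,\text{ then at least one of }w+h,\ w-h\text{ is larger than }w .
\end{equation}
Indeed, the distance to $Q$ is convex. If neither point is farther from $Q$ than $w$, then both are exactly as far, and one of them is lexicographically larger than $w$.

Let $\Psi(z)$ be the largest of the points $z-\mu_1,\dots,z-\mu_m$. We claim that $\Psi$ is injective. Suppose $\Psi(z)=\Psi(z')=w$, with $w=z-\mu_i=z'-\mu_j$, and put $h=\mu_i-\mu_j$. Then $w+h=z-\mu_j$ and $w-h=z'-\mu_i$, so neither is larger than $w$. By \eqref{eq:order}, $h=0$, and therefore $z=z'$.

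The map $\Psi$ is a translation on each of $m$ Borel pieces. Being injective, it preserves volume. Let $E=Q\setminus\bigcap_j(Q+\mu_j)$. For $z\in E$, some $z-\mu_j$ lies at positive distance from $Q$, so $\Psi(z)\notin Q$. Also $\Psi(z)\in\bigcup_j(Q-\mu_j)$. Since $\mu_1=0$, the set $Q$ contains the intersection and is contained in the union. Thus
\[
\vol(Q)-\vol\Big(\bigcap_j(Q+\mu_j)\Big)=\vol(\Psi(E))\le\vol\Big(\bigcup_j(Q-\mu_j)\Big)-\vol(Q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
Each claimed bound is a convex nonincreasing function of $t$. By Jensen's inequality over $x$, it suffices to prove the bound for a fixed $x$, with $t=\int\max_jp_j$ and all integrals taken over $y$.

(a) Here $p_j(y)=\nu(y-\mu_j)$. For $u>0$, the set $Q_u=\{\nu>u\}$ is convex, symmetric and of finite volume. By symmetry, $\bigcup_j(Q_u-\mu_j)$ is the reflection of $\bigcup_j(Q_u+\mu_j)$. Lemma \ref{lem:convex} therefore gives
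\[
\vol\{\min_jp_j>u\}+\vol\{\max_jp_j>u\}\ge2\,\vol(Q_u).
\]
Integrating over $u>0$ proves \eqref{eq:key}.

(b) For all $j$ and $y$, we have $p_j(y)=1-\sum_{y'\ne y}p_j(y')\ge1-t+\max_ip_i(y)$. Take the minimum over $j$ and sum over the $K$ values of $y$.

(c) We may assume $t<2$. Let $\mu_j$ be the mean vector of $p_j$, and put $\ell=-\log(2-t)$. Note that $\log t\le\ell$. For Bernoulli laws with means $a,a'$, the affinity $\sum\sqrt{pp'}$ is at most $\sqrt{1-(a-a')^2}$. Affinities multiply over coordinates, so
\[
2-t\le\sum_yp_1\wedge p_j\le\sum_y\sqrt{p_1p_j}\le e^{-\|\mu_1-\mu_j\|^2/2}.
\]
Bounding the KL divergence of each bit by its $\chi^2$ divergence, we obtain
\[
\kappa_j:=\mathrm{KL}(p_1\|p_j)\le\frac{\|\mu_1-\mu_j\|^2}{c(1-c)}\le\frac{4\ell}{c}.
\]

Draw $y\sim p_1$. Given $y$, draw $y'$ with independent bits and mean vector $\mu_1-c(y-\mu_1)$, which lies in $[0,1]^d$. Then $y'\sim p_1$. The function $L_j=\log(p_j/p_1)$ is affine and has mean $-\kappa_j$ under $p_1$, so
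\[
\E[L_j(y')\mid y]=-cL_j(y)-(1+c)\kappa_j .
\]
It follows that $c\min_jL_j(y)\ge-\E[\max_jL_j(y')\mid y]-6\ell/c$. Jensen's inequality gives $\E\max_jL_j\le\log t\le\ell$. Applying it once more,
\[
\log\sum_y\min_jp_j\ge\E\min_jL_j\ge-\frac{\ell}{c}-\frac{6\ell}{c^2}\ge-\frac{7\ell}{c^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
Let $\varphi$ be the density of $\cN(0,I_d)$, and let $e_j$ be the coordinate vectors.

(a) Let $p_j$ have variance $t^{-2}$ in coordinate $j$ and be standard otherwise. Then $p_j(s)=te^{-(t^2-1)s_j^2/2}\varphi(s)\le t\varphi(s)$, while $\int\min_jp_j=t\,\E e^{-(t^2-1)\max_{j\le d}\xi_j^2/2}\to0$.

(b) Let $\nu$ be the product density and $a=\log t$. Its shift by $ae_j$ is $t\nu(s)\mathbf 1\{s_j>a\}$. The maximum over $j$ has mass at most $t$, and the minimum has mass $te^{-ad}=t^{1-d}$.

(c) Take the uniform density on $\{s:|s|\le L,\ \mathrm{dist}(s,\mathbb Z)\ge w\}$, with $L$ an integer, and shift it by all multiples of $w$ in $[0,1]$. At every point some shift vanishes. The maximum has mass at most $(2L+1)/(2L(1-2w))$, which is below $t$ for large $L$ and small $w$.

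(d) Each $p_j=\cN(\epsilon e_j,I_d)$ is within $\epsilon/2$ of $\varphi$ in total variation. Coupling the samples one at a time, the adversary can turn them into $n$ draws from $\varphi$, and stays within its budget with probability $1-o(1)$. As in Lemma \ref{lem:lower}, an achievable yield is at most $\int\min_jp_j=e^{-\epsilon^2/2}\,\E e^{\epsilon\min_{j\le d}\xi_j}$, which tends to $0$.
\end{proof}

\section{Proofs for the Trimming Algorithm}

We first show that the truth passes the test with room to spare.

\begin{lemma}\label{lem:truth}
Suppose the sets $\{p>p'\}$ have VC dimension at most $V$, and $n$ is as in Theorem \ref{thm:general}. With probability at least $1-1/n$,
\begin{equation}\label{eq:truth}
\frac{n(A)}{N}\ge\Big(1-\frac\gamma2\Big)\ps(A)-\frac{\gamma}{2k}\qquad\text{for all }A\in\cA_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $P_N$ be the empirical law of the clean samples, and let $\Pi$ be the growth function of $\cA_k$. The relative VC inequality \cite{AS} states that
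\[
\Pr\Big[\exists A\in\cA_k:\ \ps(A)-P_N(A)>u\sqrt{\ps(A)}\Big]\le4\,\Pi(2N)\,e^{-Nu^2/4}.
\]
By Sauer's lemma, $\Pi(2N)\le(3(2N+1)^V)^k$. With $u^2=\gamma^2/k$, the right side is at most $1/n$. To finish, use $u\sqrt{\ps(A)}\le\frac\gamma2\ps(A)+\frac{\gamma}{2k}$ and $n(A)/N\ge P_N(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Since $\int g\wedge p=\int g-\int(g-p)_+$, each round removes more than $\delta$ of the mass. Hence $(T-1)\delta<1$, and $T\le k$.

The sets $\{p>p'\}$ are the sections at $u=1$ of the sets defining $V$, so Lemma \ref{lem:truth} applies. On the event \eqref{eq:truth}, $\ps$ is plausible, and the stopping rule gives $\leak(g)\le\delta$.

For the yield, let $A_j$ be the set on which $j$ is the first index attaining $\max_{i\le T}p_i$. These sets partition the sample space and belong to $\cA_k$. Apply \eqref{eq:test} to $p_j$ and $A_j$, and sum over $j$:
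\[
\frac1\as\ge\frac nN=\sum_j\frac{n(A_j)}N\ge(1-\gamma)\int\max_jp_j-\gamma .
\]
The definition of $\Lambda$ gives the stated bound. This step is deterministic.

Letting $\gamma,\delta\to0$ slowly with $n$ shows that $\lambda^\star$ is at least the right limit of $\Lambda$ at $1/\as$. By Lemma \ref{lem:lower}, it is at most the left limit. A monotone function has at most countably many discontinuities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\as>1/2$ and $\gamma\le1/4$, we have $(1/\as+\gamma)/(1-\gamma)\le1/\as+4\gamma$. Theorem \ref{thm:general} and Lemma \ref{lem:overlap}(a) give the first claim, and hence $\lambda^\star\ge2-1/\as$. Two models at distance $\tau$ have $\int\max=1+\tau$ and $\int\min=1-\tau$. Apply Lemma \ref{lem:lower} and let $\tau$ increase to $1/\as-1$. For $\as\le1/2$, letting $\tau$ increase to $1$ gives $\lambda^\star=0$, as stated in Remark (2).
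\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:select}]
The bound on $|S\cap B|$ follows from $g(B)\le\ps(B)+\delta$. For the size, we exhibit a large feasible set. Attach independent variables $u_i$, uniform on $(0,1)$, to the clean samples. Consider the events
\[
\{(s,u):\ s\in B,\ p_j(s)>u\,\ps(s)\text{ for all }j\le k\},
\]
where $B$ is in $\mathcal B$ or is the whole space, and $p_1,\dots,p_k\in\cP$ are arbitrary. Such an event has probability $(\ps\wedge\min_jp_j)(B)$. The growth function of the family is at most $2(N+1)^{V(k+1)}$. By the VC inequality, with probability at least $1-1/n$, all empirical frequencies are within $\delta$ of these probabilities.

In particular, this holds for the models chosen by the algorithm. So the clean samples with $g(s_i)>u_i\ps(s_i)$ form a feasible set. Its size is at least
\[
N\Big(\int g\wedge\ps-\delta\Big)\ge N(\yield(g)-2\delta)\ge(2\as-1-4\gamma-2\delta)\,n .\qedhere
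\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unknown}]
Write $\tilde p(A)$ for the mass of $A$ when $\mathcal D$ is replaced by the empirical input law. The comparison sets do not depend on the input law. Put
\[
\zeta=\sup_{p\in\cP,\ A\in\cA_k}|\tilde p(A)-p(A)| .
\]
If $p$ has predictor $F$, then $\tilde p(A)$ is the expectation, over fresh noise variables $e_i'$, of the fraction of $i$ with $(x_i,F(x_i)+e_i')\in A$. As an event in $(x_i,e_i')$, this is an intersection of at most $k$ of the sets in the statement or their complements. Jensen's inequality and the VC inequality give $\E\zeta=O(\sqrt{kV\log n/n})$. Changing one input changes $\zeta$ by at most $1/n$. By McDiarmid's inequality, $\zeta\le\gamma\delta/(2k)$ with probability at least $1-1/n$.

Fixing $F$ in the statement shows that the sets $\{p>p'\}$ have VC dimension at most $V$, so \eqref{eq:truth} holds with probability at least $1-1/n$. On both events, $\ps$ passes \eqref{eq:test} with $\tilde p$ in place of $p$. By the proofs of Theorems \ref{thm:general} and \ref{thm:main}, under the empirical input law $g$ has leak at most $\delta$ and yield at least $2-1/\as-4\gamma$.

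Let $B_j$ be the set on which $j$ is the first index attaining $\min_ip_i$. Under either input law,
\[
\yield(g)=\sum_{j\le T}p_j(B_j),\qquad\leak(g)=\sum_{j\le T}(p_j-\ps)\big(B_j\cap\{p_j>\ps\}\big).
\]
All these sets are in $\cA_k$. Passing to $\mathcal D$ therefore changes the yield by at most $k\zeta\le\gamma$ and the leak by at most $2k\zeta\le\delta$.
\end{proof}

\section{Proofs for Gaussian Means}

For functions, $\|\cdot\|$ denotes the $L^2$ norm under the standard Gaussian. We use three standard facts \cite{OD,DKS}.
\begin{itemize}
\item The orthonormal Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$.
\item For unit $v$, $h_j(\langle v,s\rangle)=\langle H_j(s),v^{\otimes j}\rangle$, where $M\mapsto\langle H_j,M\rangle$ is an isometry from symmetric $j$-tensors onto the Hermite polynomials of degree $j$.
\item A polynomial $P$ of degree at most $m$ satisfies $\|P^2\|\le3^m\|P\|^2$.
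\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:comp}(a)]
Let $\ps=\cN(\mu,I_d)$, and let $G$ index the clean samples. Set
\[
\eta^2=\frac{\gamma^2}{32\log(2k/\gamma)},\qquad r=\lceil(28/\eta)^2\rceil,\qquad m=2r .
\]
Take $N\ge400\cdot9^m(d+1)^{2m}$, and large enough for Lemma \ref{lem:truth} with $V=d+2$. Apply Markov's inequality to the sum of the squared errors of the clean empirical means of an orthonormal basis, in $L^2(\ps)$, of the polynomials of degree at most $2m$. With probability at least $0.99$, the mean of every such polynomial is estimated within $3^{-m}/2$ times its $L^2(\ps)$ norm. By the third fact,
\begin{equation}\label{eq:poly}
\tfrac12\,\E_{\ps}P^2\le\frac1N\sum_{i\in G}P(s_i)^2\le\tfrac32\,\E_{\ps}P^2\qquad\text{whenever }\deg P\le m .
\end{equation}
We assume \eqref{eq:truth} and \eqref{eq:poly} from now on.

\textbf{Step I: centering.} We use the following consequence of \cite[Theorem 4.2]{ZJS}. If a subset containing a fraction $\as>1/2$ of the points has covariance at most $2I_d$, then a polynomial-time algorithm finds its mean up to an error depending only on $\as$. By \eqref{eq:poly}, the clean samples form such a subset, and their mean is within $2$ of $\mu$. After a translation, we may thus assume $\|\mu\|\le R$, where $R$ depends only on $\as$. Statement \eqref{eq:poly} is unaffected. By Cauchy--Schwarz, $\E_{\ps}P^2\le e^{R^2/2}\|P^2\|$. Hence, for $\deg P\le m$,
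\begin{equation}\label{eq:B}
\frac1n\sum_{i\in G}P(s_i)^2\le B\|P\|^2,\qquad B:=2\cdot3^me^{R^2/2}.
\end{equation}

\textbf{Step II: filtering.} Put $\beta=1/(4B\cdot9^r)$, and start from weights $w_i=1$. An eigenvector computation decides whether some $P$ of degree at most $m$, with $\|P\|=1$, has $\frac1n\sum_iw_iP(s_i)^2>B/\beta$. While there is one, multiply each positive $w_i$ by
\[
1-\frac{P(s_i)^2}{\max_{l:\,w_l>0}P(s_l)^2}.
\]
Each step sets a new weight to zero, so there are at most $n$ steps. By \eqref{eq:B}, at most a fraction $\beta$ of the weight removed in each step is clean. At the end, therefore, $\sum_{i\in G}(1-w_i)\le\beta n$. Also $|\frac1n\sum_iw_iP(s_i)|\le\sqrt{B/\beta}\,\|P\|$ for $\deg P\le m$, by Cauchy--Schwarz.

\textbf{Step III: a subspace close to $\mu$.} Let $M_j=\frac1n\sum_iw_iH_j(s_i)$. By Step II, $\sum_{j=1}^m\|M_j\|_F^2\le B/\beta$. View $M_j$ as a $d\times d^{j-1}$ matrix. Let $U$ be the span of the left singular vectors of $M_1,\dots,M_m$ with singular value above $\sigma=3^{-r}/\sqrt m$. Then $\dim U\le B/(\beta\sigma^2)$, which does not depend on $d$.

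Let $\Delta$ be the distance from $\mu$ to $U$. If $\Delta>0$, choose a unit $v\perp U$ with $\langle v,\mu\rangle=\Delta$. Then $|\langle M_j,v^{\otimes j}\rangle|\le\sigma$ for $1\le j\le m$. Put
\[
h=\frac{1}{\sqrt{r+1}}\sum_{j=0}^rh_j,\qquad P(s)=h(\langle v,s\rangle)^2 .
\]
The polynomial $h^2$ has constant Hermite coefficient $1$ and norm at most $3^r$. So
\[
\frac1n\sum_iw_iP(s_i)\le1+\sigma\sqrt m\,3^r=2 .
\]
On the other hand, $P\ge0$. By \eqref{eq:poly}, \eqref{eq:B} and Cauchy--Schwarz,
\[
\frac1n\sum_iw_iP(s_i)\ge\frac1n\sum_{i\in G}P(s_i)-\sqrt{\beta B}\,3^r\ge\tfrac14\,\E_{\ps}P-\tfrac12 .
\]
Thus $\E_{\ps}P\le10$. Every derivative of $h$ has nonnegative Hermite coefficients, so Taylor's formula gives
\[
\E_{\ps}P=\|h(\cdot+\Delta)\|^2\ge1+2\Delta\langle h,h'\rangle=1+\frac{2\Delta}{r+1}\sum_{j=1}^r\sqrt j\ge1+\tfrac23\Delta\sqrt r .
\]
We conclude that $\Delta\le14/\sqrt r\le\eta/2$.

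\textbf{Step IV: trimming.} Run Algorithm \ref{alg:main} on the Gaussians whose means lie in an $\eta/2$-net of the ball of radius $R$ in $U$. The number of models and of test sets is bounded independently of $d$. Fix the net in orthonormal coordinates of $U$. The Gaussian integrals needed are then finitely many constants, independent of $d$ and of the data.

Some model $p'$ in this class has its mean at distance $\eta'\le\eta$ from $\mu$. Under $p'$, the variable $\log(p'/\ps)$ is normal with mean $\eta'^2/2\le\gamma/4$ and variance $\eta'^2$. Hence, for every event $A$,
\begin{equation}\label{eq:near}
p'(A)\le e^{\gamma/2}\ps(A)+e^{-\gamma^2/(32\eta^2)}=e^{\gamma/2}\ps(A)+\frac{\gamma}{2k}.
\end{equation}
Since $(1-\gamma)e^{\gamma/2}\le1-\gamma/2$, statements \eqref{eq:truth} and \eqref{eq:near} show that $p'$ is plausible. The output therefore satisfies $g(A)\le p'(A)+\delta\le e^{\gamma/2}\ps(A)+2\delta$ for all $A$. Its yield is at least $2-1/\as-4\gamma$, as in Theorem \ref{thm:main}. We return $e^{-\gamma/2}g$, which has the claimed leak and yield. The total cost is $C_{\as,\gamma,\delta}\,d^{O(r)}$.
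\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}(b)]
Put $m=\lfloor\delta^{-1/2}\rfloor$, $a=\sqrt{\log m}$ and $\eta=\log(4/\lambda)/a$. Let $r$ be the largest integer with $\as e^{4\eta\sqrt r}<1$. For small $\delta$, we have $r\ge c_1\log(1/\delta)\ge1$, where $c_1>0$ depends only on $\as$ and $\lambda$.

\textbf{Step I: hiding a shift.} On polynomials of degree at most $r$, differentiation has norm $\sqrt r$. So translation by $2\eta$ has norm at most $e^{2\eta\sqrt r}$. The functional
\[
P\mapsto\E P(\xi)-\as\,\E P(\xi+2\eta)
\]
is therefore positive on the squares of nonzero polynomials of degree at most $r$. By Gauss quadrature \cite{Chi}, such a functional agrees up to degree $2r-1$ with a finitely supported positive measure $b_0$. Thus $\as\cN(2\eta,1)+b_0$ is a probability law with the same first $2r-1$ moments as $\cN(0,1)$.

Let $Z$ have this law, and let $q$ be the law of $Z/2+\sqrt3\,\xi/2$, with $\xi$ independent of $Z$. Then $q$ has the same moments up to degree $2r-1$, and $q\ge\as\cN(\eta,1)$. Moreover $\chi^2:=\chi^2(q\,\|\,\cN(0,1))$ is finite and does not depend on $d$.

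For a unit vector $v$, let $q_v$ have law $q$ along $v$ and be independent standard Gaussian on $v^\perp$. It is a valid contamination of $p_v=\cN(\eta v,I_d)$. Write $q_v=(1+R_v)\varphi$, where $\varphi$ is the standard Gaussian density. The Hermite expansion of $R_v$ starts at degree $2r$, so
\[
|\langle R_v,R_{v'}\rangle|\le\chi^2|\langle v,v'\rangle|^{2r}.
\]

\textbf{Step II: queries miss most directions.} A random choice gives a set $\mathcal V$ of $e^{c_0\sqrt d}$ unit vectors with $|\langle v,v'\rangle|\le d^{-1/4}$ for $v\ne v'$, where $c_0>0$ is absolute. Take $c=\min\{c_0/2,c_1/5\}$, so that the tolerance satisfies $\tau\ge d^{-r/5}$.

Suppose a query $\psi$ has $\langle\psi,R_v\rangle>\tau$ for $J$ members of $\mathcal V$. Summing over them and using $\|\psi\|\le1$ gives
\[
J^2\tau^2\le J\chi^2+J^2\chi^2d^{-r/2}.
\]
For large $d$, this forces $J\le2\chi^2d^{2r/5}$. The same holds for the opposite sign.

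Let the oracle answer $\E_\varphi\psi$ whenever this is within tolerance. Suppose an algorithm succeeds with probability $2/3$ for every $v$. Fix its randomness so that it succeeds for at least $2/3$ of $\mathcal V$. For all but an $o(1)$ fraction of $\mathcal V$, every answer it receives is $\E_\varphi\psi$. So one generator $g$, of yield at least $\lambda$, has leak at most $\delta$ against $m$ distinct models $p_{v_1},\dots,p_{v_m}$.

\textbf{Step III: these models overlap little.} Where some $\langle v_j,s\rangle\le-a$, we have $\min_jp_{v_j}\le e^{-\eta a}\varphi=\lambda\varphi/4$. Elsewhere we bound the minimum by $p_{v_1}$. The Gram matrix of the $v_j$ tends to the identity as $d\to\infty$, so \eqref{eq:split} gives
\[
\lambda\le\frac\lambda4+\Pr[\xi>-a]^{m-1}+m\delta+o(1).
\]
As $\delta\to0$, we have $m\delta\to0$ and $m\Pr[\xi\le-a]\to\infty$. The inequality therefore fails for small $\delta$ and large $d$.
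\end{proof}

\end{document}
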